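# Classical-Quantum Channel Coding: the Greedy Algorithm and a Sharp Threshold for Bundled Codewords

Claude

*Autonomous unpublished manuscript*

## Contents

1. Channel Coding Function and its Relaxation
2. Greedy algorithm
3. Rounding algorithm and matching hardness
4. Other convex shapes

# 1 Channel Coding Function and its Relaxation

Given a list of quantum states, we want to find the $k$ of them that are easiest to tell apart. For classical channels the greedy algorithm has ratio $1-1/e$, which is optimal unless $P=NP$ [5]. With quantum outputs the objective is no longer submodular, and the approximation algorithm of [10] loses a factor logarithmic in the size of the channel. Fermé [12] asked whether the greedy algorithm nevertheless keeps its classical ratio, and for which convex state spaces it works.

We study these questions in a setting where each choice adds a *bundle* of $m$ codewords, such as a coset of a fixed inner code. The usual problem is $m=1$. Let

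$$\alpha:=\Big(\mathbb E\sqrt{\mathrm{Poi}(1)}\Big)^2=\Big(\frac1e\sum_{n\ge1}\frac{\sqrt n}{n!}\Big)^2=0.5978\ldots$$

We prove the following.

1. The greedy algorithm has ratio at least $1/2$ on every classical-quantum channel. On mixed states its ratio can be below $0.523$, already for $m=1$ (Theorems 2.1 and 2.2).
2. A deterministic rounding of the semidefinite relaxation has ratio $\alpha$, for every dimension and every $m$ (Theorem 3.1).
3. When $m$ is part of the input, ratio $\alpha+\epsilon$ is NP-hard (Theorem 3.5). The same problem with classical outputs has threshold $1-1/e=0.632\ldots$, so quantum outputs make it strictly harder.
4. The greedy guarantee holds on every symmetric cone. Submodularity holds only on simplices, as conjectured in [12] (Theorems 4.1 and 4.2).

For $m=1$ we do not determine the exact threshold. It lies between $\alpha$ and $1-1/e$.

## 1.1 Definitions and earlier results

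A channel $W$ is a finite family of density matrices $W_{x,j}$, with $x\in X$ and $j\in[m]$. The sender chooses $S\subseteq X$ and transmits a pair $(x,j)\in S\times[m]$. The receiver must recover both entries.

**Definition 1.1** (Channel Coding Function).

$$\begin{aligned} f_W(S):=\quad&\underset{\Lambda}{\text{maximize}}&&\sum_{x\in S,\,j}\mathrm{Tr}(\Lambda_{x,j}W_{x,j})\\ &\text{subject to}&&\sum_{x\in S,\,j}\Lambda_{x,j}\preccurlyeq\mathbb 1,\quad \Lambda_{x,j}\succcurlyeq0\end{aligned}$$

The marginal value is $f_W(x|S):=f_W(S\cup\{x\})-f_W(S)$. The best success probability with $k$ bundles is

$$S(W,k):=\frac1{km}\max_{|S|\le k}f_W(S).$$

*Remark.* For diagonal states, $f_W(S)=\sum_y\max_{x\in S}\max_jW_{x,j}(y)$ is submodular. Bundles therefore leave the classical threshold $1-1/e$ unchanged.

**Property 1.2** (Duality, see [4]). For $S\neq\emptyset$,

$$f_W(S)=\min\{\mathrm{Tr}\,\rho:\ \rho\succcurlyeq W_{x,j}\ \ \forall x\in S,\ j\in[m]\}.$$

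There is an optimal measurement $(M_i)_{i\in S\times[m]}$ summing to $\mathbb 1$. With an optimal $\rho$ it satisfies $(\rho-W_i)M_i=0$, and hence $\rho=\sum_iW_iM_i$.

**Definition 1.3** (Fractional code). A *fractional code of size $k$* consists of numbers $p_x\ge0$ and matrices $\Lambda_{x,j}\succcurlyeq0$ such that, with $E_x:=\sum_j\Lambda_{x,j}$,

$$\sum_xp_x=k,\qquad E_x\preccurlyeq\mathbb 1,\qquad\sum_xp_xE_x\preccurlyeq\mathbb 1. \tag{1}$$

Its value is $F:=\sum_xp_xc_x$, where $c_x:=\sum_j\mathrm{Tr}(\Lambda_{x,j}W_{x,j})$. We write $S^{\mathrm{SDP}}(W,k)$ for the maximum of $F/(km)$.

This is a semidefinite program in the variables $p_x$ and $p_x\Lambda_{x,j}$, and $S(W,k)\le S^{\mathrm{SDP}}(W,k)$. For $m=1$ it is the meta-converse, which also bounds the success probability with entanglement or non-signaling assistance [10, 16].

Other one-shot bounds for random quantum codes can be found in [7]. Related norm comparisons for independent matrices, with non-sharp constants, appear in noncommutative $L_p$ theory [15]. The number $\sqrt\alpha$ is the Poisson concavity ratio of the square root, which governs the scalar concave coverage problem of [6].

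*Remark.* We state guarantees for exact solutions of semidefinite programs and exact matrix square roots. Finite precision costs an arbitrarily small $\epsilon$ in the ratio, in polynomial time.

## 1.2 Two substitutes for submodularity

We fix a fractional code of size $k$ and value $F>0$. Classically, $\sum_xp_xf_W(x|S)\ge F-f_W(S)$ [5]. A quadratic version of this inequality remains true for quantum states.

**Property 1.4** (Quadratic marginal inequality). If $f_W(S)\le F$, then

$$\sum_xp_xf_W(x|S)\ge\frac{(F-f_W(S))^2}{F}.$$

*Proof.* For $S=\emptyset$, use $f_W(\{x\})\ge c_x$. Otherwise take $(M_i)$ and $\rho$ from Property 1.2. Fix $x$ and $b\in[0,1]$, and let $K=\mathbb 1-bE_x$.

Assign $KM_iK$ to each old message $i$ and $(2b-b^2)\Lambda_{x,j}$ to $(x,j)$. If $x\in S$, add the operators that have the same label. This is feasible for $S\cup\{x\}$, because

$$K^2+(2b-b^2)E_x=\mathbb 1-b^2(E_x-E_x^2)\preccurlyeq\mathbb 1.$$

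Since $\rho=\sum_iW_iM_i=\sum_iM_iW_i$, the old messages contribute

$$\sum_i\mathrm{Tr}(KM_iKW_i)=f_W(S)-2b\,\mathrm{Tr}(E_x\rho)+b^2\sum_i\mathrm{Tr}(E_xM_iE_xW_i).$$

The last sum is nonnegative, so

$$f_W(x|S)\ge(2b-b^2)c_x-2b\,\mathrm{Tr}(E_x\rho). \tag{2}$$

Multiply by $p_x$ and sum. By (1), the right side becomes at least $(2b-b^2)F-2bf_W(S)$. We conclude with $b=1-f_W(S)/F$. □

The second substitute uses the function $g(Y):=\mathrm{Tr}\sqrt Y$ and the matrices

$$A_x:=\sum_jW_{x,j}\Lambda_{x,j}W_{x,j},\qquad Z:=\sum_{x,j}p_xW_{x,j}\Lambda_{x,j}.$$

The matrix $Z$ need not be Hermitian, but $g(ZZ^\dagger)=\|Z\|_1\ge\mathrm{Tr}\,Z=F$.

The link between $g$ and $f_W$ is a weighted Holevo–Curlander bound. It is essentially Tyson's estimate [17] for the iteration of [14], and we include a short proof.

**Lemma 1.5.** For $x_1,\dots,x_\ell\in S$, with repetitions allowed,

$$g\Big(\sum_iA_{x_i}\Big)^2\le f_W(S)\sum_ic_{x_i}.$$

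*Proof.* Let $Y=\sum_iA_{x_i}$, and let $\rho\succ0$ be dual feasible for $S$. For $x\in S$, the inequality $W_{x,j}\preccurlyeq\rho$ gives $W_{x,j}\rho^{-1}W_{x,j}\preccurlyeq W_{x,j}$. Thus $\mathrm{Tr}(\rho^{-1}A_x)\le c_x$. By Cauchy–Schwarz,

$$g(Y)^2\le\mathrm{Tr}(\rho)\,\mathrm{Tr}(\rho^{-1}Y)\le \mathrm{Tr}(\rho)\sum_ic_{x_i}.$$

Take the infimum over $\rho$. □

The main step is that all the noncommuting increments $A_x$ can be compared with the single increment $ZZ^\dagger$.

**Property 1.6** (Comparison with one increment). For every $Y\succcurlyeq0$,

$$\sum_xp_x\big(g(Y+A_x)-g(Y)\big)\ge g(Y+ZZ^\dagger)-g(Y).$$

*Proof.* For a rectangular matrix $M$, trace norm duality reads

$$g(MM^\dagger)=\max\{\mathrm{Re}\,\mathrm{Tr}(MB):B^\dagger B\preccurlyeq\mathbb 1\}. \tag{3}$$

Applied to the block row $M=(Y^{1/2},Z)$, it gives $B_0,B_1$ such that $B_0^\dagger B_0+B_1^\dagger B_1\preccurlyeq\mathbb 1$ and

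$$g(Y+ZZ^\dagger)=\mathrm{Re}\,\mathrm{Tr}(Y^{1/2}B_0)+\mathrm{Re}\,\mathrm{Tr}(ZB_1).$$

Put $G=B_1Y^{1/2}$, so that $G^\dagger G\preccurlyeq Y$. Let $0\preccurlyeq E\preccurlyeq\mathbb 1$ and $D=\mathbb 1-B_1^\dagger EB_1$. The matrices $C$ with $C^\dagger C\preccurlyeq D$ are the products $UD^{1/2}$ with $U$ a contraction. Hence

$$\max_{C^\dagger C\preccurlyeq D}\mathrm{Re}\,\mathrm{Tr}(Y^{1/2}C)=\|D^{1/2}Y^{1/2}\|_1=g(Y-G^\dagger EG). \tag{4}$$

Write $L(E):=g(Y)-g(Y-G^\dagger EG)$. Taking $E=\mathbb 1$ and $C=B_0$ in (4), we get

$$g(Y+ZZ^\dagger)-g(Y)\le\mathrm{Re}\,\mathrm{Tr}(ZB_1)-L(\mathbb 1). \tag{5}$$

Next apply (3) to the block row

$$M=\big(Y^{1/2},\ W_{x,1}\Lambda_{x,1}^{1/2},\ \dots,\ W_{x,m}\Lambda_{x,m}^{1/2}\big),$$

which has $MM^\dagger=Y+A_x$. Test it against the block column with entries $C,\Lambda_{x,1}^{1/2}B_1,\dots,\Lambda_{x,m}^{1/2}B_1$, where $C$ attains (4) for $E=E_x$. This column is a contraction, so

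$$g(Y+A_x)-g(Y)\ge\mathrm{Re}\sum_j\mathrm{Tr}(W_{x,j}\Lambda_{x,j}B_1)-L(E_x). \tag{6}$$

Summed with weights $p_x$, the first terms on the right of (6) give $\mathrm{Re}\,\mathrm{Tr}(ZB_1)$. By (5), it remains to prove $\sum_xp_xL(E_x)\le L(\mathbb 1)$.

For this inequality we may keep $G$ fixed, replace $Y$ by $Y+\epsilon\mathbb 1$, and let $\epsilon\to0$ at the end. The function $t\mapsto t^{-1/2}$ is operator decreasing, so

$$\begin{aligned}L(E)&=\frac12\int_0^1\mathrm{Tr}\big[G^\dagger EG\,(Y-sG^\dagger EG)^{-1/2}\big]\,ds\\&\le\frac12\int_0^1\mathrm{Tr}\big[G^\dagger EG\,(Y-sG^\dagger G)^{-1/2}\big]\,ds.\end{aligned}$$

The last expression is a positive linear functional of $E$, equal to $L(\mathbb 1)$ at $E=\mathbb 1$. We conclude using $\sum_xp_xE_x\preccurlyeq\mathbb 1$. □

*Remark.* The last step, based on operator monotonicity of the derivative, is the known mechanism behind submodularity of spectral trace functions [2, 13].

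# 2 Greedy algorithm

We consider the algorithm of [5, 12], without modification.

```
Algorithm 1: Greedy algorithm
  Input: W and ℓ ≤ |X|
  S = ∅
  repeat ℓ times: add to S an x ∉ S that maximizes f_W(x|S)
  return S
```

## 2.1 Guarantee for every channel

**Theorem 2.1.** For every channel and all $k,\ell\ge1$ with $\ell\le|X|$, the output $S_\ell$ of Algorithm 1 satisfies

$$\frac{f_W(S_\ell)}{\ell m}\ge\frac{k}{k+\ell}\,S^{\mathrm{SDP}}(W,k).$$

In particular, for $\ell=k$ it is a $\frac12$-approximation of $S(W,k)$.

*Proof.* Take an optimal fractional code and let $z_i=1-f_W(S_i)/F$. This sequence is nonincreasing and $z_0=1$. If $z_\ell\le0$ we are done.

Otherwise, the largest marginal value is at least the average with weights $p_x/k$. Property 1.4 then gives $z_{i+1}\le z_i-z_i^2/k$, so

$$\frac1{z_{i+1}}\ge\frac1{z_i(1-z_i/k)}\ge\frac1{z_i}+\frac1k.$$

Thus $z_\ell\le k/(k+\ell)$, that is, $f_W(S_\ell)\ge\ell F/(k+\ell)$. □

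## 2.2 Counter-example to the classical ratio

**Theorem 2.2.** There are a channel with $m=1$ and real mixed states, and an integer $k$, such that after $k$ steps Algorithm 1 has less than $0.523$ times the optimal value, however ties are broken.

The construction uses decoy states that fill small subspaces in a basis unbiased with respect to the good states. Let $q\ge2$ be a power of two, and let $|h_1\rangle,\dots,|h_q\rangle$ be the Hadamard basis of $\mathbb R^q$. For $0<w<1$, put

$$\lambda:=\frac{2q-1-qw}{q-w}\in(1,2).$$

We extend Definition 1.1 to unnormalized positive matrices. Values are then positively homogeneous and additive over direct sums, and a marginal value is at most the trace of the added matrix.

**Lemma 2.3.** The marginal value of $|i\rangle\langle i|$ with respect to $\{w|h_j\rangle\langle h_j|\}_{j\in[q]}$ is at most $1-\lambda w$.

*Proof.* The $q$ given matrices are orthogonal, so their value is $qw$. Let $t=w(q-1)/(q-w)$ and $\rho=t\mathbb 1+(1-t)|i\rangle\langle i|$. Then $\rho\succcurlyeq|i\rangle\langle i|$. Also $\rho\succcurlyeq w|h_j\rangle\langle h_j|$, because

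$$w\langle h_j|\rho^{-1}|h_j\rangle=w\Big(\frac{q-1}{qt}+\frac1q\Big)=1.$$

Finally, $\mathrm{Tr}\,\rho-qw=1+(q-1)t-qw=1-\lambda w$. □

*Proof of Theorem 2.2.* Suppose that $q$ and $w$ satisfy

$$\frac{1-e^{-\lambda}}{\lambda}<w. \tag{7}$$

Let $n$ be large and $k=qn$. For $r\in[n]$, put $\gamma_r=(1-\lambda/n)^{r-1}$ and $\mu_r=\gamma_r/(nw)$. By (7), $\mu_0:=1-\sum_{r\ge1}\mu_r$ is positive for large $n$.

Take a direct sum of *cells* $\mathbb R^q$ indexed by $(a,r)\in[n]\times\{0,\dots,n\}$. We define two families of $k$ matrices.

- The good matrix $O_{a,i}$, for $a\in[n]$ and $i\in[q]$, equals $\mu_r|i\rangle\langle i|$ in cell $(a,r)$ for every $r$, and is zero elsewhere. These matrices are orthogonal and have trace $1$.
- The decoy $J_{r,j}$, for $r\in[n]$ and $j\in[q]$, equals $w\mu_r|h_j\rangle\langle h_j|$ in cell $(a,r)$ for every $a$. It also has weight $2/n$ on an extra dimension of its own, and is zero elsewhere. Its trace is $\gamma_r+2/n\le2$.

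To normalize them, add two more dimensions, with rank-one projectors $\Pi_1,\Pi_2$. Replace each matrix $A$ above by the state

$$\tfrac18A+\big(1-\tfrac18\mathrm{Tr}A\big)\tfrac{\Pi_1+\Pi_2}{2}.$$

The channel consists of these *ordinary* states together with $\Pi_1$ and $\Pi_2$. The good states show that the optimal value is at least $k/8$.

*First steps.* An ordinary state has weight in $[\frac38,\frac12)$ on each of $\Pi_1,\Pi_2$, and at most $\frac14$ elsewhere. Once one ordinary state is chosen, the others have marginal value at most $\frac12$, while a missing $\Pi_i$ has marginal value above $\frac12$. If instead the first choice is some $\Pi_i$, the other projector is the only input of marginal value $1$.

So the algorithm starts by choosing both projectors and at most one ordinary state. If that state is good, let $a_0$ be its first index. Otherwise let $a_0=1$. From then on, marginal values are $\frac18$ of those of the unnormalized matrices, and we omit this factor.

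*Later steps.* We claim that no $O_{a,i}$ with $a\ne a_0$ is ever chosen. Suppose this holds so far. There are $k$ decoys, so some decoy $J_{r,j}$ is still available. Take one with $r$ minimal.

In every cell $(a,r)$ with $a\ne a_0$, and in its own dimension, this decoy is orthogonal to all the chosen matrices. Its marginal value is therefore at least

$$(1-1/n)\gamma_r+2/n>\gamma_r.$$

Now let $a\ne a_0$. Lemma 2.3 applies in every cell $(a,s)$ with $1\le s<r$. Using the trace bound in the other cells, the marginal value of $O_{a,i}$ is at most

$$1-\lambda w\sum_{s=1}^{r-1}\mu_s=1-\frac\lambda n\sum_{s=1}^{r-1}\gamma_s=\gamma_r.$$

This proves the claim.

*Conclusion.* The output contains only the two projectors, decoys, and at most $q$ good states. Its value is at most $2+\frac18\big(q\sum_r\gamma_r+3q\big)$. Divided by $k/8$, this tends to $(1-e^{-\lambda})/\lambda$ as $n\to\infty$.

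Take $w=0.523$. As $q\to\infty$ we have $\lambda\to1.477$, and $(1-e^{-1.477})/1.477=0.5224\ldots$ So (7) holds for large $q$, and the ratio is below $0.523$. □

*Remark.* Condition (7) also holds for $q=2$ and $w=0.56$. A classical register and one qubit are thus enough to bring the ratio below $0.56$. We do not know whether the ratio $1-1/e$ holds for pure states with $m=1$.

# 3 Rounding algorithm and matching hardness

## 3.1 Efficient approximation

Let $N_r$ denote a binomial variable with parameters $r$ and $1/k$. Define

$$\beta:=\mathbb E\frac1{\sqrt{1+N_{\ell-1}}}=\frac k\ell\,\mathbb E\sqrt{N_\ell},\qquad\alpha_k:=\big(\mathbb E\sqrt{N_k}\big)^2.$$

The two expressions for $\beta$ agree because $n\binom\ell n=\ell\binom{\ell-1}{n-1}$. A binomial variable is below the Poisson variable of the same mean in convex order [6, Lemma 2.2], so $\alpha_k\ge\alpha$.

The next algorithm also adds one bundle at a time. It scores each choice as if every future step added $ZZ^\dagger$ with probability $1/k$. The analysis is a Lindeberg replacement argument, derandomized by conditional expectations.

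```
Algorithm 2: Rounding algorithm
  Input: W, k and ℓ
  compute an optimal fractional code of size k, and its A_x, c_x, Z
  S = ∅, Y = 0
  for i = 1, ..., ℓ do
      x_i = argmax over x ∈ X of  2 E[ g(Y + A_x + N_{ℓ−i} ZZ†) ] − β c_x
      S = S ∪ {x_i},  Y = Y + A_{x_i}
  return S
```

Each expectation has at most $\ell$ terms, so the algorithm runs in polynomial time. The decoder is obtained from the semidefinite program of Definition 1.1.

**Theorem 3.1.** For every channel and all $k,\ell\ge1$, Algorithm 2 returns a set of size at most $\ell$ with

$$\frac{f_W(S)}{\ell m}\ge\beta^2\,S^{\mathrm{SDP}}(W,k).$$

For $\ell=k$, its approximation ratio is at least $\alpha_k\ge\alpha$.

*Proof.* For $0\le i\le\ell$, define the potential

$$\Phi_i(Y,c):=2\beta\,\mathbb E\,g(Y+N_{\ell-i}ZZ^\dagger)-\beta^2\Big(c+(\ell-i)\frac Fk\Big).$$

Dividing Property 1.6 by $k$, we get for every $Y'\succcurlyeq0$

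$$\sum_x\frac{p_x}k\,g(Y'+A_x)\ge\Big(1-\frac1k\Big)g(Y')+\frac1k\,g(Y'+ZZ^\dagger).$$

Apply this to $Y'=Y+N_{\ell-i}ZZ^\dagger$ and take expectations. The right side becomes $\mathbb E\,g(Y+N_{\ell-i+1}ZZ^\dagger)$. Since $\sum_xp_xc_x=F$, it follows that

$$\sum_x\frac{p_x}k\,\Phi_i(Y+A_x,c+c_x)\ge\Phi_{i-1}(Y,c).$$

Let $c$ be the sum of the $c_{x_i}$ chosen so far. At step $i$ the algorithm maximizes $\Phi_i(Y+A_x,c+c_x)$, so the potential never decreases. Initially,

$$\Phi_0(0,0)=2\beta^2\frac\ell k\|Z\|_1-\beta^2\frac\ell kF\ge\beta^2\frac\ell kF.$$

At the end, Lemma 1.5 gives

$$\Phi_\ell(Y,c)=2\beta g(Y)-\beta^2c\le2\beta\sqrt{c\,f_W(S)}-\beta^2c\le f_W(S).$$

Hence $f_W(S)\ge\beta^2\ell F/k$. □

**Corollary 3.2.** For every classical-quantum channel with $m=1$ and every number of messages, entanglement or non-signaling assistance multiplies the optimal success probability by at most $1/\alpha<1.673$.

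The optimal factor for classical channels with non-signaling assistance is $e/(e-1)\simeq1.582$ [5].

## 3.2 Integrality gap and NP-hardness

Let $(T_x)_{x\in X}$ be subsets of a finite set $U$, all of size $h=|U|/k$. Let $m$ be the least power of two with $m\ge h$, and let $H$ be an $m\times m$ Hadamard matrix with entries $\pm1$. For $T_x=\{a_1,\dots,a_h\}$, define real pure states

$$|\psi_{x,j}\rangle=\frac1{\sqrt h}\sum_{i=1}^hH_{ji}|a_i\rangle,\qquad W_{x,j}=|\psi_{x,j}\rangle\langle\psi_{x,j}|.$$

We call $W$ the *Hadamard channel* of the family. The operators $\Lambda_{x,j}=\frac hmW_{x,j}$ satisfy

$$E_x=\sum_{a\in T_x}|a\rangle\langle a|,\qquad c_x=h. \tag{8}$$

A classical code would be rewarded for every covered point. The next lemma shows that here uneven coverage is penalized as well.

**Lemma 3.3.** For a Hadamard channel and $S\neq\emptyset$,

$$f_W(S)\le|U|\max_y\Big(\mathbb E_a\sqrt{y(a)}\Big)^2.$$

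Here $a$ is uniform in $U$, the weights $y_x\ge0$ satisfy $\sum_{x\in S}y_x=k$, and $y(a):=\sum_{x\in S:\,a\in T_x}y_x$.

*Proof.* Let $\sigma$ be a positive probability vector on $U$. The matrix $t\,\mathrm{diag}(\sigma)$ dominates $W_{x,j}$ exactly when $t\ge\frac1h\sum_{a\in T_x}1/\sigma_a$. By Property 1.2,

$$f_W(S)\le\inf_\sigma\max_y\frac1{kh}\sum_a\frac{y(a)}{\sigma_a}.$$

The expression is convex in $\sigma$ and linear in $y$, and $y$ ranges over a compact convex set. By the minimax theorem we may exchange the two optimizations. Cauchy–Schwarz gives $\inf_\sigma\sum_ay(a)/\sigma_a=\big(\sum_a\sqrt{y(a)}\big)^2$, and $kh=|U|$. □

**Property 3.4** (Exact integrality gap). For every $k$, the infimum of $S(W,k)/S^{\mathrm{SDP}}(W,k)$ over all channels and all bundle sizes is $\alpha_k$.

*Proof.* The lower bound is Theorem 3.1. For the upper bound, let $X=[n]$ with $k$ dividing $n$. Let $U$ consist of the subsets of $X$ of size $n/k$, and let $T_x=\{a\in U:x\in a\}$. By (8), the weights $p_x=k/n$ give a fractional code of value $|U|$ for the Hadamard channel.

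Let $|S|=k$. The function $y\mapsto\mathbb E_a\sqrt{y(a)}$ is concave and symmetric, so it is largest when all $y_x=1$. Then $y(a)=|a\cap S|$, which converges in law to $N_k$ as $n\to\infty$. Apply Lemma 3.3. □

**Theorem 3.5.** For every $\epsilon>0$, when $m$ is part of the input, it is NP-hard to approximate $S(W,k)$ within a factor $\alpha+\epsilon$. This holds even for real pure states.

*Proof.* We reduce from the following problem, which is NP-hard for every $\eta>0$ by Feige [11]. This form, with equal sizes and an exact partition, is also produced by the reduction of [6, Section 3.2] with $\varphi(j)=\min(j,1)$.

**Problem:** *GapMaxCover$_\eta$*

**Instance:** An integer $k$ and subsets $T_x\subseteq U$, all of size $|U|/k$.

**Question:** Do some $k$ of the sets partition $U$ (YES), or do any $k$ of them cover at most $(1-1/e+\eta)|U|$ points (NO)?

We may assume that there is a probability distribution on $X$ under which every point is covered with probability at least $1/k$. Indeed, this holds in the YES case and can be tested by linear programming. We map the instance to its Hadamard channel, which has polynomial size and rational entries.

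(YES) By (8), the partition gives a code of value $|U|$.

(NO) For $R\subseteq X$ with $|R|\le k$, let $v(R)$ be the fraction of points that $R$ leaves uncovered. Complete $R$ with $k-|R|$ independent samples from the distribution above. The expected uncovered fraction is then at most $v(R)e^{-1+|R|/k}$. It is also at least $1/e-\eta$, so

$$v(R)\ge e^{-|R|/k}-e\eta. \tag{9}$$

Fix $S$ of size $k$, weights $y$ as in Lemma 3.3, and $s>0$. Let $R$ contain each $x\in S$ independently with probability $1-e^{-sy_x}$. By concavity, $\mathbb E|R|\le k(1-e^{-s})$. Let $N\sim\mathrm{Poi}(1)$. By (9) and Jensen's inequality,

$$\mathbb E_ae^{-sy(a)}=\mathbb E\,v(R)\ge e^{-(1-e^{-s})}-e\eta=\mathbb Ee^{-sN}-e\eta.$$

We also have $\mathbb E_a(1-e^{-sy(a)})\le s\,\mathbb E_ay(a)=s$. Together these give

$$\mathbb E_a(1-e^{-sy(a)})\le\mathbb E(1-e^{-sN})+\min(s,e\eta).$$

Integrate this using $\sqrt z=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sz})s^{-3/2}ds$. We get

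$$\mathbb E_a\sqrt{y(a)}\le\sqrt\alpha+2\sqrt{e\eta/\pi}\le\sqrt\alpha+2\sqrt\eta.$$

By Lemma 3.3, every code has value at most $(\sqrt\alpha+2\sqrt\eta)^2|U|$. This is less than $(\alpha+\epsilon)|U|$ for small $\eta$. □

Theorems 3.1 and 3.5 together give the threshold.

**Theorem 3.6** (Channel Coding with bundles). When the bundle size is part of the input, classical-quantum channel coding has a deterministic polynomial-time $(\alpha-\epsilon)$-approximation for every $\epsilon>0$. It has no polynomial-time $(\alpha+\epsilon)$-approximation unless $P=NP$.

# 4 Other convex shapes

We now use the framework of [12, Section 3]. Let $C$ be a proper cone in a finite-dimensional real space $V$, and write $\le_C$ for its order. Let $u$ be a strictly positive linear functional, and let $\Omega=C\cap u^{-1}(1)$ be the state space. A measurement is a family in the dual cone $C^*$ that sums to $u$.

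Definitions 1.1 and 1.3 carry over, with $u$ in place of $\mathbb 1$. By conic duality [3], the value of a nonempty finite set of states $A$ is

$$f(A)=\min\{u(\rho):\rho\ge_C\omega\ \ \forall\omega\in A\}. \tag{10}$$

As shown in [12], $f(A)-1$ is the least $r$ such that a translate of $-r\Omega$ contains $A$.

## 4.1 Symmetric cones

A cone is *symmetric* if it is self-dual and homogeneous. This covers the three shapes studied in [12]: simplices, quantum state spaces and Euclidean balls.

**Theorem 4.1.** Theorem 2.1 holds whenever $C$ is a symmetric cone.

*Proof.* We use standard facts from [9]. The cone $C$ is the cone of squares of a Euclidean Jordan algebra, with product $\circ$ and unit $1$. Identify $V^*$ with $V$ through the trace inner product. By homogeneity we may assume $u=\langle1,\cdot\rangle$.

The multiplication $L_a:v\mapsto a\circ v$ is self-adjoint. The quadratic representation $Q_a=2L_a^2-L_{a^2}$ preserves $C$ and sends $1$ to $a^2$. Orthogonal elements of $C$ have zero product, so complementary slackness gives $\rho=\sum_iW_i\circ M_i$.

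In the proof of Property 1.4, replace $KM_iK$ by $Q_{1-bE_x}M_i$. These elements sum to $(1-bE_x)^2$, so feasibility again follows from $E_x^2\le_CE_x$. Moreover,

$$Q_{1-bE_x}=\mathrm{id}-2bL_{E_x}+b^2Q_{E_x}.$$

The old messages therefore contribute at least $f_W(S)-2b\langle E_x,\rho\rangle$. This gives (2), and the rest of the argument is unchanged. □

*Remark.* Some assumption on the shape is needed. If $\Omega$ is a product of two simplices, (10) is the maximum of the two classical values. Denote the vertices of each factor by $e_1,e_2,\dots$ Take as inputs $(e_1,e_j)$ for $j\in[k]$, together with $k-1$ copies of $(e_2,e_1)$. With unfavourable ties, the greedy algorithm chooses $(e_1,e_1)$ and all the copies. Its value is $2$, while the optimum is $k$.

## 4.2 Simplex

Bryant and Tupper [8] represent submodular and XOS functions by circumradii for suitably chosen bodies. The conjecture of [12, Section 3.5.1] instead fixes the body and considers all its finite subsets.

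**Theorem 4.2.** The function $f$ is submodular on the finite subsets of $\Omega$ if and only if $\Omega$ is a simplex.

*Proof.* ($\Leftarrow$) This is the classical case [5].

($\Rightarrow$) We may assume $\dim V\ge2$. Use (10) to define $f$ on all nonempty subsets of $\Omega$. By compactness, $f(A)$ is the supremum of $f$ over the finite subsets of $A$. Submodularity and monotonicity therefore give

$$f(B\cup B')+f(A)\le f(B)+f(B')\qquad\text{whenever }\emptyset\ne A\subseteq B\cap B'. \tag{11}$$

For $u(z)\ge1$, let

$$D(z):=\{v\le_Cz:u(v)=1\}=z-(u(z)-1)\Omega.$$

A vector $z'$ dominates all of $D(z)$ if and only if $z'\ge_Cz$. For the nontrivial direction, let $\varphi$ span an extreme ray of $C^*$. It vanishes at some point of $\Omega$, so $\varphi(z')\ge\varphi(z)$. These functionals generate $C^*$, which proves the claim.

Take any $a,b\in V$. Let $\rho$ minimize $u$ among their common upper bounds, and let $z$ be any common upper bound. We show that $z\ge_C\rho$.

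Fix $c$ in the relative interior of $\Omega$, and apply the order automorphism $v\mapsto c+t(v+Mc)$ to these four vectors. It preserves the minimality of $\rho$. Choosing $M$ large and then $t>0$ small, we may assume that $D(a),D(b),D(\rho),D(z)$ are defined and contained in $\Omega$.

Put $A=D(a)\cup D(b)$, $B=D(z)$ and $B'=D(\rho)$. Then $A\subseteq B\cap B'$, with $f(A)=f(B')=u(\rho)$ and $f(B)=u(z)$. By (11), $f(B\cup B')\le u(z)$. So some $z'$ dominates both $z$ and $\rho$ and has $u(z')\le u(z)$. Strict positivity of $u$ forces $z'=z$, and hence $z\ge_C\rho$.

Thus any two vectors have a least upper bound. By Yudin's theorem (see [1]), a proper finite-dimensional cone with this property is generated by a basis. So $\Omega$ is a simplex. □
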